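\documentclass[12pt,twoside,reqno]{article}
\usepackage{amsfonts,amsmath,amssymb}
\begin{document}
\begin{center}
{\Large\textbf{The Choice of Indices in Successive Projection Methods: Mesh-Independent Orders for Sign-Changing Errors and the Cost of the Greedy Rule}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
{\bf Abstract}
\end{center}
In [D. K. Salkuyeh, A generalization of the 2D-DSPM for solving linear system of equations, arXiv, 2009], the $m$D-SPM was proposed, which corrects the $m$ unknowns with the largest residuals at each step. In this paper we show that other choices can be much faster. For a symmetric, uniformly elliptic five-point Dirichlet problem on a square, every initial error that changes sign admits an order of ordinary Gauss-Seidel corrections whose rate, after a polynomial transient, is independent of the mesh. This is impossible if the initial error is strictly positive or strictly negative. The order depends on the error, so the result describes the best selection rule and is not a new solver. We then construct positive definite matrices of order $n$ on which the plain cyclic order reaches accuracy $\varepsilon$ faster than the $m$D-SPM, in the worst case over initial guesses, by a factor of order $\min\{n,\log(1/\varepsilon)\}$. For fixed $m$, no larger order is possible among positive definite matrices with unit diagonal and smallest eigenvalue at most $1/2$. A gap $n^{\alpha}$ between the asymptotic rates, for any $\alpha<1$, occurs even when $\|A\|_2\le 3/2$.

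\bigskip\bigskip

\noindent {\bf\large 1. Introduction}

\bigskip

Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite (SPD), and let $x_*$ be the solution of
\begin{equation}\label{sys}
Ax=b.
\end{equation}
A successive projection method with coordinate vectors repeatedly selects a few unknowns and corrects them so that their own equations hold. The Gauss-Seidel method selects one unknown at a time, cyclically. Ujevi\'c \cite{Ujevic} and Jing and Huang \cite{Jing} cycle through pairs. Salkuyeh \cite{Salkuyeh} identified the optimal choice of the vectors as a main problem for these methods. His $m$D-SPM selects the $m$ largest residuals, which for $m=1$ is the rule of Southwell \cite{Southwell}. It performed better than the cyclic rule of \cite{Jing} in his experiments, which include five-point matrices.

Earlier results suggest that little more can be gained. For Stieltjes matrices, Varga \cite{Varga} showed that no permutation of the unknowns makes the Gauss-Seidel method asymptotically more than twice as fast as the Jacobi method. Greedy rules have convergence bounds at least as good as those of random rules \cite{Nutini,Frommer}. Sun and Ye \cite{Sun} proved that the cyclic rule can be slower than the random rule by a factor of order $n^2$. In the other direction, G\"urb\"uzbalaban et al.\ \cite{Gurb} gave a class on which the cyclic rule is the faster one, by a factor that tends to two as the conditioning deteriorates.

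In this paper we prove that the gain can grow in proportion to $n$, in two settings.

The first is the symmetric five-point Dirichlet problem with $n$ unknowns, on which the Gauss-Seidel method needs about $n^2$ corrections per digit. We show that $O(n)$ corrections per digit suffice, after a transient, as soon as the initial error has one positive and one negative entry. For an explicit initial guess there is no transient. No relaxation parameter or coarse-grid correction is applied to the iterates, but the selection uses information about the error. If the initial error is strictly of one sign, then every order needs asymptotically at least a constant times $n^2$ corrections per digit.

The second setting uses no information about the error. We give SPD matrices on which the natural cyclic order beats the $m$D-SPM and every random rule with fixed probabilities. For fixed $m$ we determine the largest possible advantage over the $m$D-SPM, up to a constant, among matrices with unit diagonal and smallest eigenvalue at most $1/2$.

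We use the following notation. The error and the residual are $d_k=x_*-x_k$ and $r_k=Ad_k$, and $\|d\|_A=(d^TAd)^{1/2}$. The $i$th entry of $d$ is $d(i)$, and $e=(1,\ldots,1)^T$. Inequalities and absolute values of vectors are meant entrywise. The eigenvalues of $A$ are $\lambda_1\le\lambda_2\le\cdots\le\lambda_n$.

Section 2 recalls the $m$D-SPM. Section 3 treats five-point matrices, and section 4 states the resulting algorithm and its limitations. Section 5 compares the cyclic and greedy rules. Section 6 concludes the paper.

\bigskip\bigskip

\noindent {\bf\large 2. A brief description of the $m$D-SPM}

\bigskip

Let $E$ consist of $m$ columns of the identity matrix. One projection step is
\begin{equation}\label{step}
x_{k+1}=x_k+E(E^TAE)^{-1}E^Tr_k,
\end{equation}
and it satisfies \cite{Salkuyeh}
\begin{equation}\label{drop}
\Delta_k:=\|d_k\|_A^2-\|d_{k+1}\|_A^2=\|d_k-d_{k+1}\|_A^2 .
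\end{equation}
A step with $m=1$ is called a \emph{relaxation}. A \emph{sweep} over a set of indices relaxes each of them once.

The $m$D-SPM takes the indices of the $m$ largest entries of $|r_k|$, with ties broken arbitrarily. The step minimizes the $A$-norm of the error over these coordinates. Hence, if $A$ has unit diagonal,
\begin{equation}\label{greedy}
\Delta_k\ge\|r_k\|_\infty^2\ge\|r_k\|_2^2/n .
\end{equation}
If $A=I+L+L^T$ with $L$ strictly lower triangular, then a sweep in the natural order multiplies the error by the Gauss-Seidel matrix $G=-(I+L)^{-1}L^T$.

\bigskip\bigskip

\noindent {\bf\large 3. The choice of indices for five-point matrices}

\bigskip

In this section the indices are the points of the grid $\{1,\ldots,N\}^2$, and $n=N^2$. Distances are measured in the maximum norm, and $i\sim j$ means that $i$ and $j$ are horizontal or vertical neighbours. Each edge of $\mathbb{Z}^2$ has a weight $c_{ij}=c_{ji}\in[1,\Lambda]$. Vectors are extended by zero outside the grid, and
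\begin{equation}\label{five}
(Ad)(i)=\sum_{j\sim i}c_{ij}\,(d(i)-d(j)).
\end{equation}
The discrete Poisson equation is the case $\Lambda=1$. Unless stated otherwise, the constants in sections 3 and 4 depend only on $\Lambda$.

Put $c_i=\sum_{j\sim i}c_{ij}$ and $p_{ij}=c_{ij}/c_i$. Then $p_{ij}\ge p:=1/(4\Lambda)$ for $j\sim i$. Let $P$ be the matrix of these numbers on the grid. Relaxing $i$ replaces $d(i)$ by $(Pd)(i)$, so it never increases $\|d\|_\infty$.

\bigskip

\noindent {\bf Theorem 1.} {\it There are constants $\gamma,C>0$ with the following property. Let $A$ be given by (\ref{five}), and let $d_0$ have both a positive and a negative entry. Then there is a sequence of relaxations, depending on $d_0$, such that
\[
\|d_k\|_\infty\le C\exp\Big(-\gamma\,\frac{k-k_0}{n}\Big)\|d_0\|_\infty,\qquad k\ge k_0 .
\]
Here $k_0\le Cn^4(n+\log\Theta)$, where $\Theta$ is the ratio of the largest to the smallest nonzero entry of $|d_0|$.}

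\bigskip

The idea is to keep errors of both signs alive everywhere in the grid, so that they keep cancelling each other. We need three lemmas.

Let $\ell\ge2$ be an integer, to be fixed in Lemma 1, and put $\eta=p^{\ell}/2$, so that $\eta\le p/8$. A \emph{marking} for $d$ is a pair of nonempty sets $S_+,S_-$ of grid points, at distance at least $\ell$ from each other, with $d>0$ on $S_+$ and $d<0$ on $S_-$. The other grid points are \emph{free}. Let $\bar d$ be the vector that equals $d$ at the marked points and satisfies $\bar d=P\bar d$ at the free points. Then
\begin{equation}\label{harm}
\bar d(j)=\sum_{i\in S_+\cup S_-}H(j,i)\,d(i).
\end{equation}
Here $H(j,i)$ is the probability of stopping at $i$ for the random walk with transition probabilities $(p_{ij})$, started at $j$ and stopped when it meets a mark or leaves the grid.

Given a bound $M\ge\|d\|_\infty$, a \emph{round} consists of two parts.
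\begin{itemize}
\item[(a)] Sweep over the free points, at least once, until $\|d-\bar d\|_\infty\le\eta M$.
\item[(b)] Relax, one after another, the marked points with $|d(i)|\ge M/2$.
\end{itemize}
The vector $\bar d$ does not change during (a), and the sweeps converge to it.

\bigskip

\noindent {\bf Lemma 1.} {\it There is an $\ell$, depending only on $\Lambda$, for which the following holds after part (a). If $i$ is marked and $|d(i)|\ge M/2$, then at every free neighbour $j$ of $i$ the entry $d(j)$ has the sign of $d(i)$, and $|d(j)|\ge pM/4$. Consequently a round preserves the marking.}

\bigskip

\noindent {\bf Proof.} Assume $i\in S_+$. Let $u$ minimize $\mathcal{E}(u)=\sum c_{jj'}(u(j)-u(j'))^2$, summed over the edges of $\mathbb{Z}^2$, subject to $u(i)=1$ and $u=0$ at distance $\ell$ or more from $i$. Then $1-u(j)$ is the probability that the unstopped walk from $j$ reaches distance $\ell$ from $i$ before it visits $i$. The test function
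\[
j\mapsto\max\Big\{0,\,1-\frac{\log(1+\|j-i\|_\infty)}{\log(1+\ell)}\Big\}
\]
gives $\mathcal{E}(u)\le C/\log(1+\ell)$. Fix $\ell$ so that this bound is at most $p^2/64$. For $j\sim i$ we have $(1-u(j))^2\le\mathcal{E}(u)$, so the walk from $j$ stops in $S_-$ with probability at most $p/8$. Since $H(j,i)\ge p$, Eq.\ (\ref{harm}) yields
\[
d(j)\ge\frac{pM}{2}-\frac{pM}{8}-\eta M\ge\frac{pM}{4}.
\]
The marked neighbours of $i$ belong to $S_+$, because $\ell\ge2$. Thus $d$ is positive at all neighbours of $i$ in the grid, and relaxing $i$ leaves $d(i)$ positive. The free entries do not change during (b), so this applies to each relaxation of (b) in turn. The case $i\in S_-$ is symmetric. \qquad $\Box$

\bigskip

The next lemma shows that a sign can be copied to a neighbouring point.

\bigskip

\noindent {\bf Lemma 2.} {\it Let $i$ be marked and let $j$ be a free neighbour of $i$. Then $O(n^4\log(2\|d\|_\infty/|d(i)|))$ relaxations produce an error $d'$ with the same marking, such that $d'(j)$ has the sign of $d(i)$ and $|d'(j)|\ge p\|d'\|_\infty/4$. Moreover, a marked entry that is changed in this process and has a free neighbour ends with modulus at least $p^2\|d'\|_\infty/4$.}

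\bigskip

\noindent {\bf Proof.} Perform rounds, each with $M$ equal to the current value of $\|d\|_\infty$, until a round starts with $|d(i)|\ge M/2$. Carry out only part (a) of that round. The point $i$ is never relaxed in this process. The statements about signs and moduli follow from Lemma 1, since $M$ does not increase. It remains to count the relaxations.

Let $w=e+Pw$ and $\omega=\|w\|_\infty$. We have $w\ge e$ and $(Aw)(i)=c_i$. Comparison with the Poisson matrix gives $\|A^{-1}\|_2=O(n)$, so $\omega=O(n^{3/2})$. Put $\tau=1/(2\omega)$ and $\psi=e/2+\tau w$. Then
\[
\tfrac12e\le(1-\tau)\psi,\qquad \psi\le e,\qquad P\psi\le\psi-\tau e\le(1-\tau)\psi .
\]
Suppose $|d|\le K\psi$ at the start of a round. Relaxations preserve this bound, and at a relaxed point they improve it by the factor $1-\tau$. An entry that is not relaxed has modulus less than $M/2\le K/2$. Hence $|d|\le(1-\tau)K\psi$ after the round, and $O(\omega\log(2\|d\|_\infty/|d(i)|))$ rounds suffice.

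During (a), the vector $d-\bar d$ vanishes at the marks and is itself relaxed at the free points. The same estimate shows that (a) takes $O(\omega)$ sweeps. Since $n\omega^2=O(n^4)$, the lemma follows. \qquad $\Box$

\bigskip

We call a marking \emph{striped} if it consists of the rows $\ell,2\ell,\ldots,\lfloor N/\ell\rfloor\ell$, with alternating signs.

\bigskip

\noindent {\bf Lemma 3.} {\it For a striped marking, part (a) needs at most $T$ sweeps, where $T$ depends only on $\Lambda$. After the round, $\|d\|_\infty\le(1-p\eta)M$.}

\bigskip

\noindent {\bf Proof.} Let $f=d-\bar d$, and let $F\le2M$ be its initial maximum norm. By induction on $t$, after $t$ sweeps we have $|f|\le(1-p^t)F$ at the free points lying at most $t$ rows above a marked row or the lower boundary. So every $\ell$ sweeps reduce $\|f\|_\infty$ by the factor $1-p^\ell$. This gives $T$.

From a free point, a vertical path of fewer than $\ell$ steps stops at a value $\le0$, either on a negative row or outside the grid. Likewise one such path stops at a value $\ge0$. By (\ref{harm}), $|\bar d|\le(1-p^\ell)M$ at the free points. After (a) we therefore have $|d|\le(1-\eta)M$ there. Every marked point has a free neighbour, so those relaxed in (b) end with modulus at most $(1-p\eta)M$. The others have modulus less than $M/2$. \qquad $\Box$

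\bigskip

\noindent {\bf Proof of Theorem 1.} If $N<10\ell$, ordinary sweeps suffice, by the estimate with $\psi$ above. Let $N\ge10\ell$. By Lemmas 1 and 3, it is enough to reach a striped marking in $k_0$ relaxations.

We first find two entries of opposite sign at distance at least $\ell$. Take $i_+$ and $i_-$ with $d_0(i_+)>0>d_0(i_-)$, and suppose that their distance is less than $\ell$. A nonzero entry at distance at least $2\ell$ from $i_+$ forms the required pair with one of them. If no such entry exists, we create one. The grid contains a column at distance $2\ell$ from $i_+$, say to its right. Start at a rightmost point of the support of $d_0$, and relax successively the points to its right up to that column. Each of them has exactly one nonzero neighbour, so it becomes nonzero. This takes at most $4\ell$ relaxations and does not touch $i_\pm$.

In all cases we obtain a marking by two points whose entries have modulus at least $\sigma\|d\|_\infty$, where $\sigma=p^{4\ell}/\Theta\le p^2/4$.

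Lemma 2 allows us to mark a free neighbour of a marked point, provided that opposite marks stay at distance at least $\ell$. We may also remove a mark. Thus marks can be copied and moved. After exchanging the axes if necessary, the columns of our two marks differ by at least $\ell$. Move the left mark horizontally to column $1$ and the right mark to column $N$. Then move them vertically to rows $\ell$ and $2\ell$, respectively.

For $t=1,\ldots,\lfloor N/\ell\rfloor$ do the following. Row $t\ell$ contains a single mark, in column $1$ or $N$. Copy it along the whole row. If $(t+2)\ell\le N$, send one more copy up its original column to row $(t+2)\ell$. The single mark in row $(t+1)\ell$ lies in the opposite extreme column, so the distance condition is never violated. The final marking is striped.

Throughout this construction every marked point has a free neighbour. By Lemma 2, all marked entries therefore keep modulus at least $\sigma\|d\|_\infty$, and all those created or changed along the way have modulus at least $p^2\|d\|_\infty/4$. Lemma 2 is used $O(n)$ times. Only the first use at each of the two original marks can cost more than $O(n^4)$ relaxations, and these cost $O(n^4\log(2/\sigma))$. This proves the bound on $k_0$. \qquad $\Box$

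\bigskip

The change of sign cannot be dispensed with, even if larger blocks are allowed. The next theorem is a bound of the type in \cite{Varga}, for arbitrary sequences of indices.

\bigskip

\noindent {\bf Theorem 2.} {\it Fix $m$, and let $n$ be sufficiently large in terms of $m$ and $\Lambda$. Let $A$ be given by (\ref{five}), and let $d_0>0$ or $d_0<0$. Then every sequence of steps (\ref{step}) with at most $m$ indices each satisfies
\[
\|d_k\|_\infty\ge a\exp(-C_mk/n^2),
\]
where $C_m$ depends only on $m$ and $\Lambda$, and $a>0$ depends only on $A$ and $d_0$.}

\bigskip

\noindent {\bf Proof.} Let $D={\rm diag}(c_i)$, and let $Av=\lambda Dv$ with $\lambda$ smallest, $v>0$ and $v^TDv=1$. Comparison with the Poisson matrix gives $\lambda=O(1/n)$. Nash's estimate on $\mathbb{Z}^2$ \cite{CKS} bounds the diagonal entries of $\exp(-tD^{-1}A)$ by $C/t$. The $i$th of them is at least $\exp(-\lambda t)c_iv(i)^2$. Taking $t=1/\lambda$ gives $v(i)^2=O(1/n)$.

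Put $V={\rm diag}(v)$ and $Q=V(A-\lambda D)V$. This matrix is positive semidefinite, has zero row sums, and has diagonal entries $\pi(i)=(1-\lambda)c_iv(i)^2$. A vector $f$ with at most $m$ nonzero entries satisfies $\|f\|_2^2\le m^2f^TAf$, because a path of at most $m$ edges leads from its largest entry to a zero. For large $n$, the principal submatrices of $A-\lambda D$ of order at most $m$ are therefore at least $I/(2m^2)$. It follows that every $\zeta$ with at most $m$ nonzero entries satisfies
\begin{equation}\label{beta}
(\pi^T\zeta)^2\le\beta\,\zeta^TQ\zeta,\qquad\mbox{where }\beta=O(m^3/n).
\end{equation}

Let $g=-\log(1-\lambda)$ and $z_0=0$. Obtain $z_{k+1}$ from $z_k$ by minimizing $\Phi(z)=z^TQz-2g\pi^Tz$ over the coordinates selected at step $k$. After scaling we may assume $d_0\ge v$. We claim that
\begin{equation}\label{jensen}
d_k(i)\ge v(i)\exp(-z_k(i))\qquad\mbox{for all }i,k .
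\end{equation}
For $j\sim i$ let $q_{ij}=p_{ij}v(j)/((1-\lambda)v(i))$. These numbers sum to one, and a relaxation replaces $z(i)$ by $g+\sum_jq_{ij}z(j)$. If (\ref{jensen}) holds before the relaxation, Jensen's inequality gives
\[
(Pd)(i)\ge(1-\lambda)v(i)\sum_jq_{ij}\exp(-z(j))\ge v(i)\exp\Big(-g-\sum_jq_{ij}z(j)\Big).
\]
For both $d$ and $z$, a block step is the limit of repeated sweeps over the block. This proves (\ref{jensen}).

With $\zeta_t=z_{t+1}-z_t$ we have $\sum_{t<k}\zeta_t^TQ\zeta_t=-\Phi(z_k)\le2g\pi^Tz_k$. By (\ref{beta}) and the Cauchy-Schwarz inequality, $(\pi^Tz_k)^2\le2g\beta k\,\pi^Tz_k$. Since $\pi^Te=1-\lambda$, some entry of $z_k$ is at most $2g\beta k/(1-\lambda)=O(m^3k/n^2)$. Now apply (\ref{jensen}). \qquad $\Box$

\bigskip

For initial errors without zero entries, Theorems 1 and 2 give a dichotomy: a mesh-independent order exists precisely when the error changes sign.

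The usual rules can miss this opportunity. By Theorem 2, the iteration matrices of the Gauss-Seidel method and of the cyclic pair rule in \cite{Jing} have spectral radius $1-O(1/n)$. These methods are thus slow for all initial errors outside a proper subspace.

For the $m$D-SPM with fixed $m$, let $d_0(i)$ be close to $-1$ at one point, and let all other entries be small and positive. The largest residual is at $i$, so the first step makes the error strictly positive, and Theorem 2 applies from then on. On this open set of initial errors, the asymptotic rate of the $m$D-SPM is smaller than that of Theorem 1 by a factor at least of order $n$.

\bigskip\bigskip

\noindent {\bf\large 4. Algorithm and its practical limitations}

\bigskip

The transient of Theorem 1 disappears if the initial guess is already striped. This requires only a number $R>\|x_*\|_\infty$, which the maximum principle supplies. We assume $N\ge10\ell$.

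\bigskip

\underline{{\bf Algorithm 1:} Striped relaxation}
\begin{itemize}
\item[1.] Set $x:=(-1)^tR$ on row $t\ell$ for each $t$, $x:=0$ elsewhere, and $M:=2R$\vspace{-0.2cm}
\item[2.] While $M>\varepsilon R$, Do\vspace{-0.2cm}
\item[3.] \qquad Sweep $T$ times over the points outside these rows\vspace{-0.2cm}
\item[4.] \qquad On these rows, obtain $\tilde d$ with $|\tilde d(i)-(x_*-x)(i)|\le M/8$\vspace{-0.2cm}
\item[5.] \qquad Relax the points of these rows with $|\tilde d(i)|\ge5M/8$\vspace{-0.2cm}
\item[6.] \qquad $M:=(1-p\eta)M$\vspace{-0.2cm}
\item[7.] EndDo
\end{itemize}

The entries relaxed in step 5 have modulus at least $M/2$, and the other marked entries have modulus less than $3M/4$. So the proofs of Lemmas 1 and 3 apply. For every $b$ and every $\varepsilon\le1/2$, the algorithm reaches $\|x_*-x\|_\infty\le\varepsilon R$ with $O(n\log(1/\varepsilon))$ relaxations.

The estimate $\tilde d$ is used only to select indices. Computing it is nevertheless a low-accuracy solve of (\ref{sys}), and our constants are large. Algorithm 1 is therefore not a competitor of multigrid methods. It shows that, from a suitable initial guess, the slowness of point relaxation on this problem is due entirely to the choice of indices.

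\bigskip\bigskip

\noindent {\bf\large 5. Comparison with the cyclic order}

\bigskip

We now turn to general SPD matrices with unit diagonal. Let $K_m(\varepsilon)$ be the least number of steps after which the $m$D-SPM guarantees $\|d_k\|_A\le\varepsilon\|d_0\|_A$ for every initial guess. Let $K_{GS}(\varepsilon)$ be $n$ times the corresponding number of Gauss-Seidel sweeps. We first bound the possible advantage of the cyclic order.

\bigskip

\noindent {\bf Theorem 3.} {\it Let $A$ be SPD with unit diagonal and $\lambda_1\le1/2$. Then, for every $m$ and $0<\varepsilon\le1/2$,
\[
K_m(\varepsilon)\le1+\min\{16n,\ 11\log(1/\varepsilon)\}\,K_{GS}(\varepsilon).
\]}

\noindent {\bf Proof.} Let $W$ be the maximum of $s^TA^{-1}s$ over $\|s\|_\infty\le1$, so that $W\le n/\lambda_1$. As in \cite{Nutini}, Eq.\ (\ref{greedy}) gives $\Delta_k\ge\|d_k\|_A^2/W$. Hence
\begin{equation}\label{upper}
K_m(\varepsilon)\le1+2W\log(1/\varepsilon).
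\end{equation}
Now let $r_0$ be a maximizing $s$, so that $\|d_0\|_A^2=W$. Apply any $k$ relaxations, with corrections $\delta_t$ and total displacement $u$. Then
\[
\sum_t\delta_t^2=\|d_0\|_A^2-\|d_k\|_A^2=2s^Tu-u^TAu\le2\Big(k\sum_t\delta_t^2\Big)^{1/2}.
\]
So the squared norm drops by at most $4k$, an instance of Gao's inequality for products of projections \cite{Gao}. Thus $K_{GS}(\varepsilon)\ge3W/16$, which with (\ref{upper}) gives the logarithmic bound.

Next, $(I+G)(I-G)^{-1}=A^{-1}(I+L-L^T)$, and the trace of this matrix is ${\rm tr}\,A^{-1}$. The spectral radius $\rho$ of $G$ therefore satisfies
\[
{\rm tr}\,A^{-1}\le n\,\frac{1+\rho}{1-\rho}.
\]
Since ${\rm tr}\,A=n$, we also have ${\rm tr}\,A^{-1}-n=\sum_j(1-\lambda_j)^2/\lambda_j\ge1/(4\lambda_1)$. It follows that $\log(1/\rho)\le(1-\rho)/\rho\le8n\lambda_1$, and so $K_{GS}(\varepsilon)\ge\log(1/\varepsilon)/(8\lambda_1)$. With (\ref{upper}) this gives the bound $16n$. \qquad $\Box$

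\bigskip

To show that this is sharp, we need a lower bound that holds along the whole greedy trajectory.

\bigskip

\noindent {\bf Lemma 4.} {\it Let $A$ be SPD with unit diagonal, and let $v$ be a unit eigenvector for $\lambda_1$. Suppose that $\|v\|_\infty^2\le2/n$, that $\lambda_2\ge128m\lambda_1$, and that every principal submatrix of order $m$ has smallest eigenvalue at least $1/4$. Then the $m$D-SPM satisfies
\[
\|d_k\|_A^2\ge\Big(1-\frac{64m\lambda_1}{n}\Big)^k\Big(2\lambda_1(v^Td_0)^2-\|d_0\|_A^2\Big).
\]}

\noindent {\bf Proof.} Put $a_k=v^Td_k$, $\Psi_k=2\lambda_1a_k^2-\|d_k\|_A^2$ and $\beta=8m/n$. The hypotheses and (\ref{drop}) give $(a_k-a_{k+1})^2\le\beta\Delta_k$. Hence
\[
\Psi_{k+1}-\Psi_k\ge\Delta_k-4\lambda_1|a_k|\sqrt{\beta\Delta_k}\ge\tfrac12\Delta_k-8\beta\lambda_1^2a_k^2 .
\]
By (\ref{greedy}),
\[
\Delta_k\ge\frac{\lambda_2}{n}\big(\|d_k\|_A^2-\lambda_1a_k^2\big)\ge16\beta\lambda_1\big(\|d_k\|_A^2-\lambda_1a_k^2\big).
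\]
Together these give $\Psi_{k+1}\ge(1-8\beta\lambda_1)\Psi_k$. The factor is positive because $8\beta\lambda_1\le\lambda_2/(2n)<1$. Finally, $\Psi_k\le\|d_k\|_A^2$. \qquad $\Box$

\bigskip

The last factor in Lemma 4 is positive on an open cone, and it equals $\|d_0\|_A^2$ when $d_0=v$.

Our first example borders a matrix with constant off-diagonal entries. Such matrices are used in \cite{Sun} to make the cyclic order slow. The border reverses that effect.

\bigskip

\noindent {\bf Theorem 4.} {\it Let $n=2N$, $1\le m\le n/512$, and
\[
A=\begin{pmatrix} I& ee^T/\sqrt n\\ ee^T/\sqrt n& (I+ee^T)/2\end{pmatrix},
\]
with blocks of order $N$. Then $A$ is SPD with unit diagonal, $\lambda_1\le2/n$, and $G$ has spectral radius $1/2$. For $0<\varepsilon<1$,
\[
K_{GS}(\varepsilon)\le n\big(n+3\log(1/\varepsilon)\big),\qquad K_m(\varepsilon)\ge\frac{n^2}{128m}\log(1/\varepsilon).
\]
In particular, $K_m(\varepsilon)/K_{GS}(\varepsilon)\ge\min\{n,\log(1/\varepsilon)\}/(512m)$.}

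\bigskip

\noindent {\bf Proof.} Let $f_1,\ldots,f_N,g_1,\ldots,g_N$ be orthonormal, and put $u=N^{-1/2}\sum_if_i$. Then $A$ is the Gram matrix of the independent vectors
\[
f_1,\ldots,f_N,\ (u+g_1)/\sqrt2,\ldots,(u+g_N)/\sqrt2 .
\]
Identify an error with the corresponding combination of these vectors. The $A$-norm becomes the Euclidean norm, and a relaxation removes the component along one of them.

The first half of a sweep leaves a vector $\sum_iy_ig_i$. During the second half the error has the form $\theta u+\sum_iy_ig_i$, with $\theta=0$ initially. The $i$th relaxation of this half is
\[
y_i'=(y_i-\theta)/2,\qquad \theta'=-y_i' .
\]
Thus $y_i'=(y_i+y_{i-1}')/2$ with $y_0'=0$. In other words $y'=(2I-S)^{-1}y$, where $S$ is the nilpotent lower shift of order $N$. So the spectral radius of $G$ is $1/2$.

The Taylor coefficients of $(2-z)^{-k}$ are positive. Evaluation at $z=1/2$ shows that the first $N$ of them have sum at most $2^{N-1}(2/3)^k$. Therefore
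\[
\|G^k\|_A\le\sqrt2\,\|(2I-S)^{-k}\|_2\le2^N(2/3)^k,
\]
which gives the bound on $K_{GS}$.

The matrix $A$ has the eigenvalues $1$ and $1/2$, each $N-1$ times. Its other two eigenvectors are constant on each half, and their eigenvalues are those of
\[
\begin{pmatrix}1&\sqrt{N/2}\\ \sqrt{N/2}&(N+1)/2\end{pmatrix}.
\]
This matrix has determinant $1/2$ and largest eigenvalue at least $(N+1)/2$. Hence $\lambda_1\le2/n$, $\lambda_2=1/2$ and $\|v\|_\infty^2\le2/n$. If $d=(d',d'')$ has at most $m$ nonzero entries, then
\[
d^TAd=\Big\|d'+\frac{e^Td''}{\sqrt n}\,e\Big\|_2^2+\frac12\|d''\|_2^2\ge\Big(1-\frac mN\Big)\|d'\|_2^2+\frac12\|d''\|_2^2\ge\frac12\|d\|_2^2 .
\]
Lemma 4 with $d_0=v$ now gives $\|d_k\|_A^2\ge(1-128m/n^2)^k\|d_0\|_A^2$, and the bound on $K_m$ follows. \qquad $\Box$

\bigskip

Thus Theorem 3 is sharp for fixed $m$, in both $n$ and $\varepsilon$. If corrected unknowns are counted in place of steps, the lower bound is the same for all $m\le n/512$.

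The matrix of Theorem 4 has an eigenvalue of order $n$. The next theorem shows that almost the same gap between the asymptotic rates is possible without large eigenvalues. It draws on two known ideas. A skew-symmetric term can equalize decay rates, as in the accelerated diffusions of \cite{Hwang}. Also, the triangular part of a matrix can be much larger than the matrix itself, a fact which Oswald \cite{Oswald} used to slow down the cyclic order.

\bigskip

\noindent {\bf Theorem 5.} {\it Let $0<\alpha<1$ and $m_0\ge1$. There are constants $\rho<1$ and $C$, and for infinitely many $n$ an SPD matrix $A$ of order $n$ with unit diagonal, such that $\|A\|_2\le3/2$, $\lambda_1\le Cn^{-\alpha}$, and $G$ has spectral radius $\rho$. Moreover, there is a $d_0\ne0$ for which the $m$D-SPM satisfies
\[
\|d_k\|_A^2\ge(1-Cn^{-1-\alpha})^k\|d_0\|_A^2\qquad\mbox{for all $k$ and all }m\le m_0 .
\]}

\noindent {\bf Proof.} We may take $\alpha$ as close to $1$ as we wish. The matrix will have $s\times s$ blocks of order $q$, so that $n=sq$. We fix $\alpha$ first, then $s$, then a large parameter $t$, and finally let $q\to\infty$. All norms are Euclidean, and all $O$-estimates are uniform in $q$.

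\medskip

\emph{Step 1: the desired action on the slow modes.} Let $S$ be the nilpotent lower shift of order $q$, and let $Z=t(I-S)^{-\alpha}$ have symmetric part $Z_+$ and skew-symmetric part $Z_-$. The matrix $Z/t$ is Toeplitz with the integrable symbol $(1-\exp({\rm i}\theta))^{-\alpha}$. This symbol has modulus at least $1/2$ and argument in $[-\alpha\pi/2,\alpha\pi/2]$. Therefore $Z_+$ is SPD, and
\[
B=Z_+^{-1},\qquad K=\tfrac12B^{1/2}Z_-B^{1/2}
\]
satisfy $\|B\|=O(1/t)$ and $\|K\|\le\kappa_0:=\frac12\tan(\alpha\pi/2)$. Put
\[
R=\tfrac12(I+B)+K=\tfrac12B^{1/2}(I+Z)B^{1/2},\qquad F=I-R^{-1}B .
\]
Then $\|R^{-1}\|\le2$, $\|F-I\|=O(1/t)$ and $RF+R^T=I$. Since $Z$ is triangular with diagonal $t$, the only eigenvalue of $F$ is $\rho=(t-1)/(t+1)$.

\medskip

\emph{Step 2: a singular matrix.} For odd $s$, consider the skew-symmetric circulant whose $(i,j)$ entry is $1/l$ when $i-j\equiv l\pmod s$ and $0<|l|<s/2$. Its norm is bounded independently of $s$, because the partial sums of $\sum\sin(l\theta)/l$ are uniformly bounded. Its entries below the diagonal have sum $\sum_{0<l<s/2}(s-2l)/l\sim s\log s$. So for a large $s\ge\max\{9,2m_0\}$, some multiple $H$ of it has this sum equal to $s$ and satisfies $\kappa_0\|H\|\le1/8$. Note that $He=0$. Define
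\[
A_0=\frac{s}{s-1}\Big(I-\frac{ee^T}{s}\Big)\otimes I+H\otimes K,\qquad X=\frac{1}{\sqrt s}\,e\otimes I .
\]
The matrix $A_0$ is symmetric with identity diagonal blocks. Its kernel is the range of $X$, and its other eigenvalues lie in $[7/8,5/4]$. Its strictly lower part $L_0$ satisfies $X^T(I+L_0)X=\frac12I+K$.

\medskip

\emph{Step 3: a small correction.} We seek a strictly block lower triangular $L$ with $\|L-L_0\|=O(1/t)$ and
\begin{equation}\label{inv}
(I+L)XF+L^TX=0,\qquad X^T(I+L)X=R .
\end{equation}
It suffices to impose the second equation and the first $s-1$ block rows of the first. Indeed, $X^T$ times the left side of the first equation then equals $RF+R^T-I=0$, so its last block row vanishes too.

These conditions are linear in $L$, and $L_0$ satisfies them up to $O(1/t)$. When $F$ is replaced by $I$, their linear part is, apart from scalar factors,
\[
L\ \mapsto\ \Big(\ \sum_{j<i}L_{ij}+\sum_{j>i}L_{ji}^T\quad(1\le i<s),\qquad\sum_{i>j}L_{ij}\ \Big).
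\]
The first $s-1$ components can be prescribed by means of the blocks $L_{si}$. The choice $L_{21}=Y$, $L_{s1}=-Y$, $L_{s2}=-Y^T$ contributes zero to them and $-Y^T$ to the last component. So this map has a right inverse bounded independently of $q$. For large $t$, a Neumann series gives the required $L$.

Let $A=I+L+L^T$. For large $t$ we have $\|A\|\le3/2$. By (\ref{inv}),
\[
GX=XF,\qquad X^TAX=B,\qquad AX=(I+L)XR^{-1}B .
\]
If $X^Tz=0$, then $z^TAz\ge\frac34\|z\|^2$ for large $t$, and $|z^TAXy|=O(t^{-1/2})\|z\|(y^TBy)^{1/2}$. Hence, for large $t$,
\begin{equation}\label{pd}
(Xy+z)^TA(Xy+z)\ge\tfrac12\big(y^TBy+\|z\|^2\big).
\end{equation}
Thus $A$ is SPD. As $\|B\|\le1$, we also get $\lambda_1\le\lambda_1(B)$ and $\lambda_2\ge\lambda_2(B)/2$.

\medskip

\emph{Step 4: the spectral radius.} Diagonalize $K$ unitarily. The Gauss-Seidel matrix $G_0$ of $A_0$ becomes a direct sum of the Gauss-Seidel matrices $G_\kappa$ of
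\[
A_\kappa=\frac{s}{s-1}\Big(I-\frac{ee^T}{s}\Big)+{\rm i}\kappa H,\qquad |\kappa|\le\kappa_0 .
\]
Each $A_\kappa$ is Hermitian positive semidefinite, with unit diagonal and kernel spanned by $e$. Its lower triangular part $M_\kappa$, including the diagonal, satisfies $e^TM_\kappa e=s(\frac12+{\rm i}\kappa)\ne0$. So $A_\kappa x=M_\kappa e$ has no solution, and $1$ is a simple eigenvalue of $G_\kappa$. The identity
\[
A_\kappa-G_\kappa^*A_\kappa G_\kappa=(I-G_\kappa)^*(I-G_\kappa)
\]
shows that the other $s-1$ eigenvalues have modulus less than one.

By compactness, these eigenvalues lie inside a circle of fixed radius $\rho_0<1$ about the origin, on which all the resolvents are uniformly bounded. Since $\|G-G_0\|=O(1/t)$, for large $t$ the matrix $G$ also has exactly $(s-1)q$ eigenvalues inside this circle. Take $t$ so large that $\rho>\rho_0$. Because $GX=XF$, the remaining $q$ eigenvalues all equal $\rho$.

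\medskip

\emph{Step 5: the greedy rule.} The $l$th Taylor coefficient of $(1-z)^{-\alpha}$ is asymptotic to $l^{\alpha-1}/\Gamma(\alpha)$. For $\alpha>1/2$ it follows that, in the Frobenius norm,
\[
\lim_{q\to\infty}\Big\|\frac{2\Gamma(\alpha)}{tq^{\alpha}}Z_+-\frac{ee^T}{q}\Big\|_F^2=\int_0^1\!\!\int_0^1\big(|x-y|^{\alpha-1}-1\big)^2\,dx\,dy .
\]
The integral tends to zero as $\alpha\to1$, and $ee^T/q$ has the eigenvalues $1,0,\ldots,0$. So if $\alpha$ is close enough to $1$, in terms of $m_0$ alone, then for large $q$ we have $\lambda_1(B)=O(q^{-\alpha})$ and $\lambda_2(B)\ge256m_0\lambda_1(B)$. Hence $\lambda_1=O(n^{-\alpha})$ and $\lambda_2\ge128m_0\lambda_1$.

Write the unit eigenvector for $\lambda_1$ as $v=Xy+z$ with $X^Tz=0$. By (\ref{pd}), $\|z\|^2\le2\lambda_1$. So for large $q$ each block of $v$ has squared norm at most $2/s$. Also, a vector $d$ supported in at most $m_0$ blocks satisfies $\|X^Td\|^2\le\frac12\|d\|^2$, and then (\ref{pd}) gives $d^TAd\ge\frac14\|d\|^2$.

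Finally, apply a block diagonal orthogonal similarity that makes $v$ constant on each block. It preserves the identity diagonal blocks, the spectra of $A$ and $G$, and the last inequality. Now $\|v\|_\infty^2\le2/n$, and Lemma 4 with $d_0=v$ completes the proof. \qquad $\Box$

\bigskip

On the matrices of Theorem 5, the Jacobi method converges with spectral radius $1-O(n^{-\alpha})$, while that of the Gauss-Seidel method does not depend on $n$.

Random selection is slow on both families. Suppose single indices are drawn independently with positive probabilities $\pi(i)$. Each step multiplies the mean error by $I-{\rm diag}(\pi)A$. The smallest eigenvalue of ${\rm diag}(\pi)A$ is at most
\[
\frac{v^TAv}{\sum_iv(i)^2/\pi(i)}\le\frac{\lambda_1}{\|v\|_1^2}\le\frac{2\lambda_1}{n}.
\]
Hence, whatever the probabilities, some initial error satisfies $\mathbb{E}\|d_k\|_A\ge(1-2\lambda_1/n)^k\|d_0\|_A$.

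\bigskip\bigskip

\noindent {\bf\large 6. Conclusion}

\bigskip

We have shown that the largest residuals can be a poor guide to the best indices. For symmetric, uniformly elliptic five-point problems on a square, the choice of indices alone yields a mesh-independent rate whenever the initial error changes sign. It cannot do so when the error is strictly of one sign. For SPD matrices with unit diagonal and $\lambda_1\le1/2$, and for fixed $m$, the largest advantage of the cyclic order over the $m$D-SPM has order $\min\{n,\log(1/\varepsilon)\}$.

Two questions remain open. We proved that the $m$D-SPM misses the mesh-independent rate on an open set of initial errors, but we do not know whether it does so for almost all of them. Also, the matrices of section 5 are dense, and we do not know how large the advantage of the cyclic order can be for sparse matrices.

\end{document}
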